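# Classification by the Area of the White Region : What a Multi-scale Plot Can Decide

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-scale kernel discriminant analysis, an observation is classified with every pair of bandwidths for the two class density estimates, and the results are shown in a plot with a white and a black region. May one simply choose the class whose region is larger? The answer depends on how the bandwidths are laid out along the axes, and this article determines the best that can be done. There is one axis scale, free of the data, the sample size $N$, the dimension $d$ and the smoothness $\beta\le 2$ of the densities, on which the larger region identifies the Bayes class whenever the prior-weighted densities differ by $N^{-r}$ with $r<r_*$. The exponent $r_*$ is the minimax exponent $\beta/(2\beta+d)$ for $\beta\le d/2$, and it is $1/2-\sqrt{d/(32\beta)}$ otherwise. No axis scales give a larger exponent, even if they are tailored to $\beta$. In contrast, averaging the posterior probabilities over the plot gives no polynomial rate on any axes. When arbitrary non-random weights replace area, voting adapts to unknown smoothness at the cost of reducing $N$ to $N^{1-\gamma/\log\log N}$, and we find the critical value of $\gamma$.

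**Keywords and Phrases :** adaptation, axis scale, Bayes risk consistency, contiguity, majority voting, minimax exponent, posterior probability.

## 1 Introduction

Kernel discriminant analysis is one of the oldest nonparametric classification methods (see e.g., Hand, 1982). Consider two populations on $R^d$ with densities $f_1,f_2$ and positive prior probabilities $\pi_1,\pi_2$. The Bayes rule assigns $\mathbf x$ to class-1 when the margin $\delta(\mathbf x)=\pi_1f_1(\mathbf x)-\pi_2f_2(\mathbf x)$ is positive. Given independent training samples $\mathbf x_{j1},\ldots,\mathbf x_{jn_j}$ $(j=1,2)$, one replaces $f_j$ by $\hat f_{jh_j}(\mathbf x)=n_j^{-1}\sum_iK_{h_j}(\mathbf x_{ji}-\mathbf x)$. Throughout this article, $K_h$ is the $N(\mathbf 0,h^2\mathbf I_d)$ density. The sizes $n_1,n_2$ are specified for every total $N=n_1+n_2$, with $n_j/N$ bounded away from zero.

Instead of selecting the bandwidths, Ghosh, Chaudhuri and Sengupta (2006) plotted the evidence about $\mathbf x$ against $(h_1,h_2)$, with white favoring class-1 and black favoring class-2. They cautioned against basing the decision on the visible sizes of the two regions. Their own classifier averages the estimated posteriors, using weights built from estimated misclassification rates and P-values. Visible size, however, depends on the graph paper. This raises a question which, to our knowledge, has not been studied. *Can the axes be ruled, once and for all, so that the larger region gives the right answer, and how close to the class boundary can such a rule be trusted?*

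Established methods that adapt to unknown smoothness use the data to judge the scales. Some compare estimates with confidence thresholds (see e.g., Lepski, 1990; Belomestny and Spokoiny, 2007; Balsubramani *et al.*, 2019). Others use validation samples (see e.g., Rigollet and Tsybakov, 2007; Maillard, Arlot and Lerasle, 2017). Optimal non-random choices, such as the two bandwidths of Hall and Kang (2005) or the nearest neighbor weights of Samworth (2012), are tuned to a known smoothness. The closest precedent for using all scales without judging them is the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998). Its kernel $\|\mathbf y\|^{-d}$ is proportional to $\int_0^\infty K_h(\mathbf y)\,dh/h$. That estimate is consistent, but its pointwise mean square error is of order $1/\log N$ (Mitra and Sire, 2021).

We show that counting behaves very differently from averaging. Suitably ruled axes give the minimax exponent simultaneously for all $\beta\le\min(2,d/2)$, with no threshold, variance estimate or cross-validation. For $\beta>d/2$, the second bandwidth forces a smaller exponent, which we find exactly. Section 2 defines the rule and treats the usual axes, Section 3 contains the main theorem, and Section 4 deals with general weights. All results are asymptotic, and the proofs are given in the Appendix.

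## 2 Classification by visible area

### 2.1 Axis scales and the area rule

We draw the plot over $\mathcal H=[N^{-1/d},1]^2$, where the lower limit is the order of the nearest neighbor distance. A point $\mathbf h=(h_1,h_2)$ of $\mathcal H$ is called a pixel. Put
$$D(\mathbf h)=\pi_1\hat f_{1h_1}(\mathbf x)-\pi_2\hat f_{2h_2}(\mathbf x),\qquad \mathcal P(\mathbf h)=\frac{\pi_1\hat f_{1h_1}(\mathbf x)}{\pi_1\hat f_{1h_1}(\mathbf x)+\pi_2\hat f_{2h_2}(\mathbf x)}.$$
Let $\xi(\mathbf h)=1$ (white) if $D(\mathbf h)>0$, and $\xi(\mathbf h)=-1$ (black) otherwise. The white pixels are those lighter than mid-grey, both in the posterior plot and in the P-value plot of Ghosh *et al.* (2006).

Let $W=W_N$ be a non-random probability measure on $\mathcal H$. The *voting rule* chooses class-1 if and only if $T=\int\xi\,dW>0$. The *averaging rule* does so if and only if $\int\mathcal P\,dW>1/2$.

An *axis scale* is a continuous, strictly increasing function $m$ on $[0,\infty)$ with $m(0)=0$, which does not depend on $N$. It places the bandwidth $h$ at distance $m(\log(1/h))$ from the end $h=1$ of the axis. Thus $m(a)=1-e^{-a}$ gives a linear axis, and $m(a)=a$ gives a logarithmic one. When $W$ is normalized area in a plot with axis scales $m_1$ and $m_2$, we call the voting rule the *area rule*.

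### 2.2 Resolution near the class boundary

Since the plot is specific to $\mathbf x$, we judge a rule by the smallest margin at $\mathbf x$ whose sign it can find. For $0<\beta\le2$, let $\mathcal F_\beta(M)$ consist of the pairs of densities such that, for $j=1,2$ and all $\mathbf y$,
$$f_j(\mathbf y)\le M,\qquad f_j(\mathbf x)\ge 1/M,\qquad |f_j(\mathbf x+\mathbf y)+f_j(\mathbf x-\mathbf y)-2f_j(\mathbf x)|\le M\|\mathbf y\|^\beta .$$
The last condition holds for Hölder densities of order $\beta$. A rule *resolves* $\epsilon=\epsilon_N$ at smoothness $\beta$ if, for every $M$,
$$\sup\big\{P(\text{the rule differs from the Bayes rule at }\mathbf x):(f_1,f_2)\in\mathcal F_\beta(M),\ |\delta(\mathbf x)|\ge\epsilon\big\}\to0 .$$
Its *resolution exponent* is the supremum of those $r>0$ for which it resolves $N^{-r}$, and zero if there are none. By the usual two-point argument (see e.g., Tsybakov, 2009, Chapter 2), no rule can exceed the minimax exponent
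$$r_\circ(\beta)=\beta/(2\beta+d).$$

Write $\underline h=\min(h_1,h_2)$ and $\bar h=\max(h_1,h_2)$. The worst-case bias and the standard deviation of $D(\mathbf h)$ have the orders
$$b=\bar h^{\beta}\quad\text{and}\quad s=(N\underline h^d)^{-1/2}.$$
A pixel is *reliable* when the margin dominates both. It can be systematically *misleading* when $b$ dominates both the margin and $s$. The remaining pixels behave like tosses of a fair coin.

To locate these regions, write $h_j=N^{-u_j/d}$ with $0\le u_j\le1$, and let $u_-$ and $u_+$ be the smaller and the larger of $u_1,u_2$. For the margin $N^{-r}$, put
$$\kappa=2\beta/d,\qquad \ell=2r/\kappa,\qquad t=1-2r .$$
The reliable and the misleading regions are then, respectively,
$$G_\infty=\{\ell<u_-,\ u_+<t\},\qquad B_\infty=\{u_-\le\ell,\ u_+\le1-\kappa u_-\}.\tag{1}$$
Note that $t-\ell=1-r/r_\circ$.

### 2.3 Linear and logarithmic axes

**Theorem 2.1 :** *(a) Suppose that $m_j(a)\to\infty$ and $m_j(a+1)/m_j(a)\to1$ as $a\to\infty$, for $j=1,2$. Then, for every pair of densities, the misclassification probability of the area rule converges to the Bayes risk.*

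*(b) The resolution exponent of the area rule is zero on linear axes. On logarithmic axes it is*
$$\frac{\beta}{2\beta+d}\left(1-\sqrt{\frac{d}{2\beta+2d}}\right).$$

So the caution of Ghosh *et al.* (2006) is justified on linear axes. On logarithmic axes, the larger region is asymptotically the right one for arbitrary densities, and the rule has a polynomial rate for every $\beta$. This rate is well short of the minimax rate, because the misleading pixels still get too much room.

## 3 The best scale for the axes

### 3.1 A universal axis scale

To take room away from the misleading pixels, one has to stretch the small bandwidths. This gives nearly the whole plot to the coin tosses, whose fluctuations may then swamp the reliable pixels. The two requirements can be reconciled. Define
$$m_*(a)=\exp\{[\log(1+a)]^{3/2}\}-1,\qquad
r_*(\beta)=\begin{cases}\dfrac{\beta}{2\beta+d}&\text{if }\beta\le d/2,\\[2ex]\dfrac12-\sqrt{\dfrac{d}{32\beta}}&\text{if }\beta>d/2.\end{cases}$$

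**Theorem 3.1 :** *Let $d\ge1$ and $0<\beta\le2$.*

*(a) With $m_1=m_2=m_*$, the area rule has resolution exponent $r_*(\beta)$.*

*(b) With any axis scales $m_1$ and $m_2$, which may depend on $\beta$ and $d$, the area rule has resolution exponent at most $r_*(\beta)$.*

*(c) With $m_1=m_2=m_*$, the voting rule that compares the white and the black lengths on the diagonal $h_1=h_2$ has resolution exponent $r_\circ(\beta)$.*

The main implication of this theorem is that one sheet of graph paper is optimal in exponent for all these problems at once. For $d\ge4$, it attains the minimax exponent for every $\beta\le2$. On this paper, the reliable square occupies a fraction of the plot that tends to zero, but more slowly than any power of $1/\log N$. The coin tosses at well separated scales are nearly uncorrelated, and they cancel to within $(\log N)^{-1/2+o(1)}$. The small square therefore decides the vote.

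The change of formula at $\beta=d/2$ arises as follows. On the scale $m_*$, the rectangle $[0,u_1]\times[0,u_2]$ has area about $(u_1u_2)^p$, with $p\to\infty$. So the contest is won by the region in (1) that reaches the larger value of $u_1u_2$. The reliable square reaches $t^2$. When $r>1/4$, the misleading region reaches $1/(4\kappa)$ at the off-diagonal point $(1/(2\kappa),1/2)$, where one class is oversmoothed and the other has a much smaller bandwidth. Equating the two values gives $r_*$. Part (b) shows that no other ruling, however irregular, avoids this obstacle. Part (c) shows that it is entirely due to the second bandwidth.

Table 3.1 : Resolution exponents for $\beta=2$

| $d$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Linear axes | 0 | 0 | 0 | 0 | 0 |
| Logarithmic axes | 0.237 | 0.167 | 0.129 | 0.106 | 0.078 |
| Best axes | 0.375 | 0.323 | 0.283 | 0.250 | 0.200 |
| Minimax | 0.400 | 0.333 | 0.286 | 0.250 | 0.200 |

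### 3.2 Inadequacy of averaged posteriors

One might expect the grey levels of the posterior plot to serve better than its black and white version. With non-random weights, the opposite is true.

**Theorem 3.2 :** *(a) If $W$ is normalized area for some axis scales, the averaging rule has resolution exponent zero for every $\beta$.*

*(b) Let the $W_N$ be arbitrary. If the averaging rule has positive resolution exponents $r_1$ and $r_2$ at $\beta_1<\beta_2$, then $2r_2+dr_1/\beta_1\le1$. In particular, it cannot have the minimax exponent at two different values of $\beta$.*

The constraint in (b) is the one obeyed by a single non-random bandwidth, so averaging brings no adaptation at all. A poor pixel affects an average in proportion to its error, whereas its effect on a vote is bounded by its weight. The theorem does not cover the classifier of Ghosh *et al.* (2006), whose weights depend on the data. It shows that such dependence is indispensable if averaged posteriors are to adapt.

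## 4 General weights and misclassification rates

### 4.1 The exact price of non-random weights

Exponents ignore factors of order $N^{o(1)}$. We now determine this loss for the best voting rule, allowing the weights to have any shape and to change with $N$. Fix $0<\beta_1<\beta_2\le2$ and $\gamma>0$, and put
$$\epsilon_N(\beta)=\left(N^{1-\gamma/\log\log N}\right)^{-\beta/(2\beta+d)},\qquad
\gamma_\circ=\left(\frac{d}{2\beta_1+d}-\frac{d}{2\beta_2+d}\right)\log4 .$$

**Theorem 4.1 :** *(a) If $\gamma>\gamma_\circ$, there are weights $W_N$ on the diagonal for which the voting rule resolves $\epsilon_N(\beta)$ at smoothness $\beta$, uniformly over $\beta\in[\beta_1,\beta_2]$.*

*(b) If $\gamma<\gamma_\circ$, no weights $W_N$ on $\mathcal H$ have this property.*

The constant reflects two opposing demands. The cumulative weight must double across each successive band of reliable scales, so that every band outvotes all coarser scales. Yet its total growth cannot exceed the order $\sqrt{\log N}$, or the fine scales will outvote the first band by chance. The resulting loss is larger than the logarithmic loss of Lepski's method, so comparing the scales with one another keeps a small but definite advantage.

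### 4.2 Misclassification rates and more than two populations

Resolution requires the error probability to tend to zero, but at no particular speed. A rate for the overall misclassification probability follows from the standard device of taking a majority over independent blocks (see e.g., Nemirovsky and Yudin, 1983).

**Corollary 4.2 :** *Suppose that the conditions defining $\mathcal F_\beta(M)$ hold at every $\mathbf x$ in a set $\mathcal I$, and that $\{\mathbf x\in\mathcal I:0<|\delta(\mathbf x)|\le z\}$ has volume $O(z^\alpha)$ as $z\to0$. Split each training sample into $\lceil\log^2N\rceil$ equal blocks, discarding any remainder. Apply the area rule with scale $m_*$ to each matched pair of blocks, and take the majority decision. Then the excess misclassification probability on $\mathcal I$ is $O(N^{-(1+\alpha)r})$ for every $r<r_*(\beta)$.*

For $\beta\le d/2$, this gives the exponent $(1+\alpha)\beta/(2\beta+d)$. Audibert and Tsybakov (2007) showed this exponent to be minimax for Hölder posteriors under their strong density assumption, when $\alpha\beta\le d$.

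With more than two populations, one can apply the area rule to each pair and choose the class with the most wins. If all pairwise margins of the Bayes class are resolved, it wins every one of its comparisons with probability tending to one, and is then the unique winner.

## Appendix

Take $\mathbf x=\mathbf 0$ unless stated otherwise. The letters $c$ and $C$ denote positive constants whose values may change, and inequalities are meant for large $N$. The lemmas hold, with the same proofs, when $\beta=\beta_N$ varies in a compact subset of $(0,2]$.

Put $L=(\log N)/d$ and $\omega=\exp\sqrt{\log N}$. For a margin $\epsilon$ and $z>0$, define the subsets of $\mathcal H$
$$G(z)=\{\epsilon>z\max(b,s)\},\qquad B(z)=\{b\ge z\max(\epsilon,s)\}.$$
The sets $G(z)$ and $B(1/z)$ are disjoint. For $\epsilon=N^{-r}$, the sets $G(\omega^{\pm1})$ and $B(\omega^{\pm1})$ are given by the inequalities in (1), each shifted by $O(L^{-1/2})$.

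A pixel has *level* $k$ if $e^{-k-1}<\underline h\le e^{-k}$. On that level, $s$ has the order of $s_k=(Ne^{-dk})^{-1/2}$. Let $w_k(R)$ be the weight of the level $k$ pixels in a set $R$, and let $w^*=\max_kw_k(\mathcal H)$. Then $w^*\ge1/(L+1)$.

**Lemma A.1 :** *Suppose that $f_j\le C$, and that $E\hat f_{jh}(\mathbf 0)\ge c$ for $h\le c$ $(j=1,2)$. Let $\sigma^2=Var\,D(\mathbf h)$. Then $\sigma\le Cs$, and $\sigma\ge cs$ when $\underline h\le c$. Moreover,*
$$|P(D>0)-\Phi(ED/\sigma)|\le C(s+\underline h),\tag{2}$$
$$Var\int_R\xi\,dW\le C\sum_kw_k(R)^2+C\,W(R)\int_R(s+\underline h)\,dW.\tag{3}$$

**Proof :** The bounds on $\sigma$ follow from the identity $K_h^2=c_dh^{-d}K_{h/\sqrt2}$, where $c_d$ depends only on $d$.

We use the multivariate Berry–Esseen theorem (Bentkus, 2005) in dimensions one and two. It states that if independent centered vectors $\mathbf V_i$ have a sum with nonsingular covariance $\Sigma$, then the law of the sum differs from $N(\mathbf 0,\Sigma)$ on any convex set by at most $C\sum_iE\|\Sigma^{-1/2}\mathbf V_i\|^3$. The centered summands of $D$ are bounded by $Cs^2$. So for $\underline h\le c$ this error is at most $Cs^2/\sigma\le Cs$. For $\underline h>c$, (2) is trivial.

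Now take pixels $\mathbf h,\mathbf h'$ of levels $k\le k'$, and mark the quantities for $\mathbf h'$ with primes. For $\mathbf X\sim f_j$, we have $|Cov\{K_{h_j}(\mathbf X),K_{h_j'}(\mathbf X)\}|\le Ch_j^{-d}$. Hence $|Cov(D,D')|\le Cs^2$. When $\underline h,\underline h'\le c$, the correlation of $D$ and $D'$ is therefore at most $Cs/s'\le Ce^{-d(k'-k)/2}$ in absolute value.

Suppose that this bound is below $1/2$. Then the bivariate normal approximation has error at most $C(s+s')$. Also, a normal quadrant probability has a bounded derivative with respect to the correlation on $[-1/2,1/2]$. Consequently
$$|Cov(\xi,\xi')|\le C\{e^{-d|k-k'|/2}+s+\underline h+s'+\underline h'\}.$$
In the excluded cases this inequality is trivial. Integrating it over $R\times R$ and using $2w_kw_{k'}\le w_k^2+w_{k'}^2$ gives (3). $\square$

**Lemma A.2 :** *Let $\Gamma=W\{G(\omega)\}-W\{B(1/\omega)\}$. If $\Gamma/\sqrt{w^*}\to+\infty$, the voting rule resolves $\epsilon$.*

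**Proof :** On $\mathcal F_\beta(M)$, the symmetry of the kernel gives $|E\hat f_{jh}(\mathbf 0)-f_j(\mathbf 0)|\le Ch^\beta$. So Lemma A.1 applies uniformly. Suppose that $\delta(\mathbf 0)\ge\epsilon$, the other case being similar. Then $ED\ge\epsilon-Cb$.

On $G(\omega)$, Chebyshev's inequality gives $E\xi\ge1-C/\omega^2$. Outside $B(1/\omega)$, we have $b<(\epsilon+s)/\omega$ and hence $ED\ge-Cs/\omega$. There (2) gives $E\xi\ge-C(1/\omega+s+\underline h)$.

Summing two geometric series over the levels gives $\int(s+\underline h)\,dW\le Cw^*$, and we also have $1/\omega\le w^*$. Thus $ET\ge\Gamma-Cw^*$, while $Var\,T\le Cw^*$ by (3). It follows that $P(T\le0)\le Cw^*/\Gamma^2\to0$. $\square$

**A moving training sample.** For the negative results, we move the training points continuously from a configuration in which class-2 must be chosen to one in which class-1 must be chosen. The motion is arranged so that only the pixels in $G(1/\omega)$ can turn from black to white. Part of the motion is statistically undetectable, in the sense of Le Cam's contiguity.

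Assume that $N^{-1/2+c}\le\epsilon\le N^{-c}$. Fix $k_0\ge1$ with $e^{-k_0}\le\min_j\pi_j^{1/d}$. Call a finite sequence of numbers $g_k\ge0$, $k\ge k_0$, depending on $N$, *admissible* if $\sum g_k^2\le4$ and $\sum g_ks_k\to0$. For $\rho>0$, define
$$\zeta(\rho)=\sum_kg_ks_k(1-e^k\rho)_+,\qquad\chi(\rho)=\epsilon-\rho^\beta/8-\zeta(\rho).$$
The function $\zeta$ is nonincreasing. On $(0,1]$ we have $|\chi|\le1/2$, and $|\rho\chi'|\le1/2$ apart from finitely many corners.

Let $\mathbf Y_{ji}$ $(i\le n_j)$ be independent and uniform on the centered ball of radius $\pi_j^{1/d}$. For $-1\le\theta\le1$, take the training samples
$$\mathbf x_{1i}=e^{-\theta\chi(\|\mathbf Y_{1i}\|)}\mathbf Y_{1i},\qquad\mathbf x_{2i}=e^{\theta\chi(\|\mathbf Y_{2i}\|)}\mathbf Y_{2i}.$$
The radial maps are increasing. Let $v$ be the volume of the unit ball. At the respective images of a point of radius $\rho$, the class densities satisfy
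$$v\pi_1f_1=\frac{e^{d\theta\chi(\rho)}}{1-\theta\rho\chi'(\rho)},\qquad v\pi_2f_2=\frac{e^{-d\theta\chi(\rho)}}{1+\theta\rho\chi'(\rho)}.\tag{4}$$
In particular, Lemma A.1 applies to them. Superscripts $\pm$ will refer to $\theta=\pm1$. Put $\lambda=\log\log N$ and $Q=e^{3\lambda^2}$, so that $Q=\omega^{o(1)}$.

**Lemma A.3 :** *Let $(g_k)$ be admissible.*

*(a) With probability tending to one, a rule that resolves $\epsilon$ chooses class-1 at $\theta=1$ and class-2 at $\theta=-1$.*

*(b) With probability tending to one, simultaneously for all $\theta\in[-1,1]$ and $\mathbf h\in\mathcal H$, the odds $O=\pi_1\hat f_{1h_1}/(\pi_2\hat f_{2h_2})$ satisfy*
$$Q^{-1}\le O\le Q,\qquad\frac{\partial\log O}{\partial\theta}\le Q\epsilon-Q^{-1}\{b+\zeta(\lambda\underline h)\}.$$

*(c) There is a constant $h_0>0$ such that, on $\mathcal H_0=\{\mathbf h\in\mathcal H:\bar h\le h_0\}$ and for $\theta=\pm1$,*
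$$\theta\,ED\le C\epsilon-c\{b+\zeta(\underline h/2)\}.$$

**Proof :** (a) First take $\zeta=0$ and $\theta=\pm1$. By (4), $|f_j(\mathbf y)-f_j(\mathbf 0)|\le C\|\mathbf y\|^\beta$ for all $\mathbf y$, and the pair belongs to $\mathcal F_\beta(M)$ for a fixed $M$. Its margin is $2\theta\sinh(d\epsilon)/v$, which is at least $\epsilon$ in absolute value because $v\le2d$. So the assertion holds in this case.

For general $\zeta$, put $\bar\zeta(\rho)=\sum_kg_ks_kI\{\rho\le e^{-k}\}$. This function dominates both $\zeta$ and $\rho|\zeta'|$, and it tends to zero uniformly. Including $\zeta$ does not change the supports. If $\rho$ and $\tilde\rho$ are the preimages of one radius with and without $\zeta$, then $|\log(\tilde\rho/\rho)|\le2\zeta(\rho)$. Since $\rho^\beta$ is Lipschitz in $\log\rho$ on $(0,1]$, (4) shows that the ratio of the densities with and without $\zeta$ is $1+O(\bar\zeta(\rho))$ at that radius. The chi-square divergence for one observation is thus at most
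$$C\,E\bar\zeta^2(\|\mathbf Y_{j1}\|)\le\frac CN\sum_{k,k'}g_kg_{k'}e^{-d|k-k'|/2}\le\frac CN.$$
Hence the likelihood ratio of the whole sample has a bounded second moment. By the Cauchy–Schwarz inequality, events whose probabilities tend to zero for $\zeta=0$ do so for general $\zeta$ as well.

(b) Let $\rho_1\le\rho_2\le\cdots$ be the ordered values of $\|\mathbf Y_{ji}\|$ in one class. With probability tending to one,
$$\lambda^{-1}(i/N)^{1/d}\le\rho_i\le\lambda(i/N)^{1/d}\quad\text{for all }i\text{ and both classes.}$$
Indeed, the $\rho_i^d/\pi_j$ are jointly distributed as $S_i/S_{n_j+1}$, where the $S_i$ are partial sums of standard exponential variables. By the strong law, $S_i/i$ is almost surely bounded away from zero and infinity.

Work on this event, and fix $h\in[N^{-1/d},1]$. Put $z_i=e^{\mp\theta\chi(\rho_i)}\rho_i/h$, with the upper sign for class-1. Then $\hat f_{jh}(\mathbf 0)$ is a constant multiple of $(n_jh^d)^{-1}\sum_ie^{-z_i^2/2}$. Differentiation gives $\partial\log O/\partial\theta=\Lambda_1(h_1)+\Lambda_2(h_2)$, where
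$$\Lambda_j(h)=\frac{\sum_i\chi(\rho_i)z_i^2e^{-z_i^2/2}}{\sum_ie^{-z_i^2/2}}.$$
Since $z_i\ge\{i/(Nh^d)\}^{1/d}/(2\lambda)$, comparison with an integral gives
$$\sum_i(1+z_i^2)e^{-z_i^2/2}\le C\sum_ie^{-z_i^2/4}\le C\lambda^dNh^d.$$
Next, let $n=\min(Nh^d,n_j)$, so that $n\ge1$ and $n\ge cNh^d$. There are at least $cNh^d$ indices in $[n/2,n]$. For each of them, $ch/\lambda\le\rho_i\le\lambda h$ and $c/\lambda\le z_i\le2\lambda$. Keeping only these indices in the lower bounds, we obtain $ce^{-2\lambda^2}\le\hat f_{jh}(\mathbf 0)\le C\lambda^d$ and
$$\Lambda_j(h)\le C\lambda^de^{2\lambda^2}\epsilon-c\lambda^{-d-4}e^{-2\lambda^2}\{h^\beta+\zeta(\lambda h)\}.$$
Both assertions follow.

(c) Take $\theta=1$, the other case being symmetric. If $\zeta=0$, (4) gives
$$v\pi_1f_1(\mathbf y)\le1+C\epsilon-c\min(\|\mathbf y\|^\beta,1)\ \text{ for all }\mathbf y,\qquad v\pi_2f_2(\mathbf y)\ge1-C\epsilon+c\|\mathbf y\|^\beta\ \text{ for }\|\mathbf y\|\le c.$$
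The kernel $K_h$ has mass at most $Ch^4$ outside the latter ball. So $ED\le C\epsilon-cb$ on $\mathcal H_0$ if $h_0$ is small.

Including $\zeta$ moves class-1 points outward and class-2 points inward, so no summand of $D$ increases. If $h_j/4\le\|\mathbf Y_{ji}\|\le h_j/2$, which has probability at least $ch_j^d$, the kernel value changes by at least $ch_j^{-d}\zeta(h_j/2)$. Therefore $ED$ decreases by at least $c\zeta(\underline h/2)$. $\square$

Let $k_1$ be the first $k$ with $s_k\ge\omega^{1/2}\epsilon$. By the assumption on $\epsilon$, we have $k_1\to\infty$ and $s_{k_1}\le C\omega^{1/2}\epsilon\to0$.

**Lemma A.4 :** *Suppose that the voting rule resolves $\epsilon$, where $N^{-1/2+c}\le\epsilon\le N^{-c}$. Let $(g_k)$ be admissible with $g_{k_1}\ge1$, and let $R\subset\mathcal H$ be disjoint from $G(1/\omega)$. Then, with probability tending to one,*
$$W\{G(1/\omega)\}>X_R:=\tfrac12\int_R(\xi^--\xi^+)\,dW.\tag{5}$$
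*Consequently, for all large $N$,*
$$W\{G(1/\omega)\}>(1-1/\omega)\,W\{B(\omega)\cap\mathcal H_0\}.\tag{6}$$

**Proof :** Outside $G(1/\omega)$, either $b\ge\omega\epsilon$ or $s\ge\omega\epsilon$. In the latter case $(e^{k_1}\underline h)^{d/2}=s_{k_1}/s\le C\omega^{-1/2}$, which gives $\zeta(\lambda\underline h)\ge s_{k_1}/2$. So in both cases $b+\zeta(\lambda\underline h)\ge\omega^{1/2}\epsilon/2>Q^2\epsilon$.

On the event of Lemma A.3(b), we therefore have $\xi^+\le\xi^-$ at every pixel outside $G(1/\omega)$. By Lemma A.3(a), with probability tending to one,
$$0<\tfrac12(T^+-T^-)\le W\{G(1/\omega)\}-X_R.$$
This proves (5).

Now take $g_{k_1}=1$, all other $g_k=0$, and $R=B(\omega)\cap\mathcal H_0$. On $R$, Lemma A.3(c) gives $\theta ED\le-cb$, while $\sigma\le Cb/\omega$. So each pixel of $R$ has $(\xi^-,\xi^+)=(1,-1)$ except with probability $C/\omega^2$. By Markov's inequality, $X_R\ge(1-1/\omega)W(R)$ with probability tending to one, and (6) follows. $\square$

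Note that $G(1/\omega)\subset\mathcal H_0$ for large $N$. If $\epsilon=N^{-r}$ with $r_\circ<r<1/2$, then $G(1/\omega)$ is eventually empty. So (6) also confirms that no voting rule has an exponent above $r_\circ$.

**Proof of Theorem 2.1 :** (a) For almost every $\mathbf x$, $E\hat f_{jh}(\mathbf x)\to f_j(\mathbf x)$ as $h\to0$, for $j=1,2$. The identity for $K_h^2$ then gives $Var\,D\le C_{\mathbf x}s^2$ when $\bar h$ is small.

Suppose that $\delta(\mathbf x)\ne0$. For a large fixed $k$, each pixel of the square $[e^kN^{-1/d},e^{-k}]^2$ has the wrong color with probability at most $C_{\mathbf x}e^{-dk}/\delta^2(\mathbf x)$. This square has weight $\prod_j\{m_j(L-k)-m_j(k)\}/m_j(L)$, which tends to one. Since $k$ is arbitrary, the expected weight of the wrongly colored region tends to zero. By Markov's inequality, so does the probability $p_N(\mathbf x)$ of disagreeing with the Bayes rule. The excess misclassification probability is $\int|\delta|\,p_N$, and it tends to zero by dominated convergence.

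(b) Let $\epsilon=N^{-r}$ with $0<r<r_\circ$. On linear axes, the left side of (6) tends to zero and the right side tends to $h_0^2$. So $\epsilon$ is not resolved.

On logarithmic axes, $W$ is Lebesgue measure in $(u_1,u_2)$, and $w^*\le2/L$. The regions $G_\infty$ and $B_\infty$ have the areas
$$(t-\ell)^2\quad\text{and}\quad2\int_0^\ell\{1-(1+\kappa)u\}\,du=\frac{1-(t-\ell)^2}{1+\kappa}.$$
By Lemma A.2, $\epsilon$ is resolved if $(t-\ell)^2>1/(2+\kappa)$. By (6), it is not resolved if $(t-\ell)^2<1/(2+\kappa)$. Substituting $t-\ell=1-r/r_\circ$ completes the proof. $\square$

**Proof of Theorem 3.1 :** We have $1-2r_\circ=1/(1+\kappa)$. For $\kappa>1$, we also have $1-2r_*=1/(2\sqrt\kappa)$, and hence $1/4<r_*<r_\circ$.

(a) In view of (b), it is enough to show that $N^{-r}$ is resolved for $0<r<r_*$. Put $p=\frac32\sqrt{\log L}$. For every fixed $u>0$,
$$m_*(uL)/m_*(L)=u^p\{1+o(1)\},\tag{7}$$
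and $u^p=L^{o(1)}$. Moreover, $w^*\le2\sup_{[0,L]}m_*'/m_*(L)\le Cp/L$.

On $B_\infty$, the product $u_1u_2$ is at most $\max_{u\le\ell}u(1-\kappa u)$. If $r\le1/4$, this maximum is $\ell t$, which is less than $t^2$. If $r>1/4$, then $\kappa>1$ and the maximum is $1/(4\kappa)$, which is less than $t^2$ because $r<r_*$.

By compactness, there are a number $t'\in(\ell,t)$ and finitely many rectangles $[0,v_1]\times[0,v_2]$, each with $0<v_1v_2<t'^2$, that cover a neighborhood of $B_\infty$ in $[0,1]^2$. They cover $B(1/\omega)$ for large $N$. So (7) gives
$$W\{B(1/\omega)\}=o(t'^{2p}),\qquad W\{G(\omega)\}\ge\{1-o(1)\}\,t'^{2p}.$$
Thus $\Gamma\ge L^{-o(1)}$, and Lemma A.2 applies.

(b) For $\kappa\le1$, this was noted after Lemma A.4. Let $\kappa>1$, and suppose that $N^{-r}$ is resolved for some $r\in(r_*,r_\circ)$. Put $v_1=1/(2\kappa)$. Then $v_1<\ell<t$ and $t^2<v_1/2$. We can therefore choose $t'>t$ and $v_2<1/2$ with
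$$v_1<t'<v_2\quad\text{and}\quad v_1v_2>t'^2.\tag{8}$$
On $[0,v_1]\times[0,v_2]$ and on its mirror image, $b\ge N^{-1/4}$, whereas $\epsilon$ and $s$ are at most $N^{-1/4-c}$. So both rectangles lie in $B(\omega)$. Also, $G(1/\omega)\subset\mathcal H_0\cap[0,t']^2$.

Put $\tilde m_j=m_j-m_j(\log(1/h_0))$. Then (6) gives
$$(1-1/\omega)\,\tilde m_1(v_1L)\,\tilde m_2(v_2L)\le\tilde m_1(t'L)\,\tilde m_2(t'L),$$
together with the same inequality with $v_1$ and $v_2$ interchanged. Multiplying the two and writing $\psi=\log(\tilde m_1\tilde m_2)$, we get
$$\psi(v_1L)+\psi(v_2L)\le2\psi(t'L)+o(1).\tag{9}$$
Next, $\mathcal H_0\cap[0,v_1]^2$ and $G(1/\omega)$ are disjoint subsets of $\mathcal H_0\cap[0,t']^2$, and the first lies in $B(\omega)$. So (6) also gives
$$\psi(t'L)\ge\psi(v_1L)+\log2-o(1).\tag{10}$$
The function $\psi$ is increasing, and the ratio of consecutive values of $L=(\log N)/d$ tends to one. After decreasing $v_1$ and $v_2$ slightly while keeping (8), we may thus take (9) and (10) to hold for all large real $L$.

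Set $\Psi(z)=\psi(e^z)$, $a_1=\log(t'/v_1)$ and $a_2=\log(v_2/t')$. By (8), $0<a_1<a_2$. Inequality (9) becomes
$$\Psi(z-a_1)+\Psi(z+a_2)-2\Psi(z)\le o(1).$$
Integrating from a fixed large $z_0$ to $Z$, and using the monotonicity of $\Psi$, we find
$$(a_2-a_1)\Psi(Z)\le\int_Z^{Z+a_2}\Psi-\int_{Z-a_1}^Z\Psi\le o(Z).$$
But iterating (10) gives $\liminf_{Z\to\infty}\Psi(Z)/Z\ge(\log2)/a_1>0$. This is a contradiction.

(c) Let $0<r<r_\circ$, and choose $\ell<\ell'<t'<t$. On the diagonal, $B(1/\omega)\subset[0,\ell']$ and $G(\omega)\supset[\ell',t']$. By (7), $\Gamma\ge\{1-o(1)\}t'^p=L^{-o(1)}$, while $w^*\le Cp/L$. So Lemma A.2 applies. The upper bound $r_\circ$ was noted after Lemma A.4. $\square$

**Proof of Theorem 3.2 :** Suppose that the averaging rule resolves $\epsilon=N^{-r}$, where $0<r<1/2$. We first show that
$$\int(b+s)\,dW\le\omega N^{-r}.\tag{11}$$
Take $g_k=L^{-1/2}$ for $k_0\le k\le L$, which is admissible. If $2\lambda\underline h\le e^{-k_0}$, the term with the largest $k$ satisfying $e^{-k}\ge2\lambda\underline h$ gives $\zeta(\lambda\underline h)\ge cL^{-1/2}\lambda^{-d/2}s$. Otherwise $s\le b$. So $b+\zeta(\lambda\underline h)\ge\omega^{-1/2}(b+s)$ on all of $\mathcal H$.

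Now $\partial\mathcal P/\partial\theta=\mathcal P(1-\mathcal P)\,\partial\log O/\partial\theta$. On the event of Lemma A.3(b), we have $1/(4Q)\le\mathcal P(1-\mathcal P)\le1/4$, and therefore
$$4\,\frac{\partial}{\partial\theta}\int\mathcal P\,dW\le Q\epsilon-Q^{-2}\omega^{-1/2}\int(b+s)\,dW.$$
By Lemma A.3(a), $\int\mathcal P\,dW$ is larger at $\theta=1$ than at $\theta=-1$ with probability tending to one. So the non-random right side must be positive, which proves (11).

(a) Since $b\ge e^{-2}$ when $h_1\ge1/e$, (11) gives $m_1(L)\ge cN^r/\omega$. Thus $m_1$ grows at least exponentially. Since $s\ge N^{-r/2}$ when $u_1\ge1-r$, (11) also gives $m_1((1-r)L)/m_1(L)\to1$. Hence $m_1(a)\le2m_1((1-r/2)a)$ for all large $a$, so that $m_1$ grows at most polynomially. This is a contradiction.

(b) Let $0<r_i'<r_i$. By (11) and Markov's inequality, some pixel satisfies both $\bar h^{\beta_1}\le3\omega N^{-r_1'}$ and $(N\underline h^d)^{-1/2}\le3\omega N^{-r_2'}$. As $\underline h\le\bar h$, this forces $2r_2'+dr_1'/\beta_1\le1$. Now let $r_i'\uparrow r_i$. If $r_1=r_\circ(\beta_1)$, the resulting inequality gives $r_2\le r_\circ(\beta_1)<r_\circ(\beta_2)$. $\square$

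**Proof of Theorem 4.1 :** Put $\eta=\gamma/\log\log N$, $y=d/(2\beta+d)$ and $y_i=d/(2\beta_i+d)$. For $\epsilon=\epsilon_N(\beta)$, we have $\ell=(1-\eta)y$ and $t=\ell+\eta$. The shifts caused by $\omega$ are $O(L^{-1/2})=o(\eta)$, uniformly in $\beta$.

(a) Since $\gamma>\gamma_\circ$, we can choose $\nu$ with $(\log2)/\gamma<\nu<1/\{2(y_1-y_2)\}$. Put $\tau=\nu\log\log N$. Let $W$ be carried by the diagonal $u_1=u_2=u$, with density proportional to $e^{\tau u}$ on $[0,y_1+\eta]$. Then $w^*\le C\tau/L$.

On the diagonal, $G(\omega)$ is an interval $(p,q)\subset(\ell,t)$ with $q-p=\eta\{1-o(1)\}$, and $B(1/\omega)\subset[0,p]$. Since $e^{\tau(q-p)}\to e^{\nu\gamma}>2$ and $p\ge y_2-\eta$,
$$\Gamma\ge(e^{\tau q}-2e^{\tau p})\,e^{-\tau(y_1+\eta)}\ge c(\log N)^{-\nu(y_1-y_2)}.$$
Thus $\Gamma/\sqrt{w^*}\to\infty$ uniformly in $\beta$, and Lemma A.2 applies.

(b) Suppose that such weights exist, and define $U(z)=W(\mathcal H_0\cap\{u_+\le z\})$. Applying Lemma A.4 along arbitrary sequences $\beta_N$ shows that (6) holds for all $\beta\in[\beta_1,\beta_2]$ once $N$ is large.

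We first bound the growth of $U$ from below. Write $G(1/\omega)=(p_\beta,q_\beta)^2$. Here $p_\beta=(1-\eta)y-o(\eta)$ is continuous in $\beta$, and $q_\beta-p_\beta=\eta\{1+o(1)\}$. The square $\{u_+\le p_\beta\}$ lies in $B(\omega)$, because $b\ge\omega\epsilon$ and $s\le\epsilon$ there. So (6) gives
$$U(q_\beta)>(2-1/\omega)\,U(p_\beta).$$
As $\beta$ varies, $p_\beta$ takes every value in $[y_2,y_1-2\eta]$. Starting from $q=q_{\beta_2}\in[y_2,y_2+2\eta]$, we can thus apply this inequality successively $\{y_1-y_2-o(1)\}/\eta$ times. This yields $U(q)>0$ and
$$U(y_1)\ge(\log N)^{\gamma_\circ/(2\gamma)-o(1)}\,U(q).\tag{12}$$

Next, we bound the growth from above. Fix $\beta=\beta_2$, and let $R=\mathcal H_0\cap\{q<u_+\le y_1\}$. This set is disjoint from $G(1/\omega)$. On it, $\epsilon\le s/\omega$ and $s+\underline h\le N^{-c}$. Write $w_k=w_k(R)$ and $\|w\|=(\sum w_k^2)^{1/2}$. Then $\|w\|\ge W(R)/\sqrt{L+1}$, and $W(R)>0$ by (12). Take
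$$g_k=w_k/\|w\|+I\{k=k_1\}.$$
These numbers are admissible, because the levels meeting $R$ satisfy $k\ge cL$ and $s_k\le N^{-c}$.

At a level $k$ pixel of $R$, we have $\zeta(\underline h/2)\ge g_ks_k/2$. Lemma A.3(c) then gives $\theta ED/\sigma\le C/\omega-cw_k/\|w\|$ for $\theta=\pm1$. By (2),
$$\tfrac12E(\xi^--\xi^+)\ge cw_k/\|w\|-C/\omega.$$
Integrating over $R$, we get $EX_R\ge c\|w\|$. Applying (3) at $\theta=1$ and at $\theta=-1$ gives
$$Var\,X_R\le C\|w\|^2+CN^{-c}W(R)^2\le C\|w\|^2.$$
By Cantelli's inequality, the event $X_R\ge EX_R/2$ has probability bounded away from zero. It therefore meets the event (5), and we conclude that
$$U(q)\ge W\{G(1/\omega)\}>c\|w\|\ge c\{U(y_1)-U(q)\}/\sqrt{L+1}.$$
Hence $U(y_1)\le C\sqrt{\log N}\,U(q)$. This contradicts (12) when $\gamma<\gamma_\circ$. $\square$

**Proof of Corollary 4.2 :** Each pair of blocks contains $N^{1-o(1)}$ observations. The bounds proving Theorem 3.1(a) do not depend on $\mathbf x$. So, for $r<r_*$ and large $N$, each pair errs with probability at most $1/4$ at every $\mathbf x\in\mathcal I$ with $|\delta(\mathbf x)|\ge N^{-r}$. By Hoeffding's inequality, the majority errs there with probability $p_N(\mathbf x)\le\exp\{-(\log^2N)/8\}$. Since $\int|\delta|\le1$,
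$$\int_{\mathcal I}|\delta|\,p_N\le CN^{-(1+\alpha)r}+\exp\{-(\log^2N)/8\}.\qquad\square$$

## References

[1] Audibert, J.-Y. and Tsybakov, A. B. (2007) Fast learning rates for plug-in classifiers. *Ann. Statist.*, **35**, 608-633.

[2] Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019) An adaptive nearest neighbor rule for classification. arXiv:1905.12717.

[3] Belomestny, D. and Spokoiny, V. (2007) Spatial aggregation of local likelihood estimates with applications to classification. *Ann. Statist.*, **35**, 2287-2311.

[4] Bentkus, V. (2005) A Lyapunov-type bound in $R^d$. *Theory Probab. Appl.*, **49**, 311-323.

[5] Devroye, L., Györfi, L. and Krzyżak, A. (1998) The Hilbert kernel regression estimate. *J. Multivariate Anal.*, **65**, 209-227.

[6] Ghosh, A. K., Chaudhuri, P. and Sengupta, D. (2006) Classification using kernel density estimates : multi-scale analysis and visualization. *Technometrics*, **48**, 120-132.

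[7] Hall, P. and Kang, K.-H. (2005) Bandwidth choice for nonparametric classification. *Ann. Statist.*, **33**, 284-306.

[8] Hand, D. J. (1982) *Kernel Discriminant Analysis*. Wiley, Chichester.

[9] Lepski, O. V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454-466.

[10] Maillard, G., Arlot, S. and Lerasle, M. (2017) Cross-validation improved by aggregation : Agghoo. arXiv:1709.03702.

[11] Mitra, P. P. and Sire, C. (2021) AI without networks. arXiv:2106.03354.

[12] Nemirovsky, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

[13] Rigollet, P. and Tsybakov, A. B. (2007) Linear and convex aggregation of density estimators. *Math. Methods Statist.*, **16**, 260-280.

[14] Samworth, R. J. (2012) Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, **40**, 2733-2763.

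[15] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer, New York.
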